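# HOW LITTLE THE DERIVATIVE AND CODERIVATIVE OF A GRADIENT MAPPING CAN HAVE IN COMMON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Zagrodny proved that the graphical derivative of a directionally differentiable, lipschitzian gradient mapping is included in its coderivative. We show that almost nothing of this inclusion survives without directional differentiability. In every dimension $n\ge2$ there is a convex function, with lipschitzian gradient and of class $C^\infty$ away from the origin, for which the derivative and coderivative at the origin have disjoint values in all directions outside a single line. Any closed cone containing two distinct rays can be prescribed in place of the line. For functions with this regularity, a degree argument shows that some nonzero direction must remain when $n$ is odd or $n=2$. On $\ell^2$, no such direction need remain.

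## 1. Introduction

For a $C^2$ function $f$ on $\mathbb R^n$, differentiating $\nabla f$ in a direction $w$ produces the same vector as taking the gradient of $\langle w,\nabla f\rangle$. When $f$ is only of class $C^{1+}$, meaning that $\nabla f$ is locally lipschitzian, each of these operations produces a set of vectors. We ask in how many directions the two sets must have an element in common.

Let $F:\mathbb R^n\to\mathbb R^n$ be lipschitzian around $\bar x$. The *graphical derivative* $DF(\bar x)(w)$ consists of the cluster points of $[F(\bar x+tw)-F(\bar x)]/t$ as $t\searrow0$. Write $z\in\widehat D^*F(x)(w)$ when
$$\langle z,x'-x\rangle\le\langle w,F(x')-F(x)\rangle+o(|x'-x|).\tag{1.1}$$
At a point of differentiability this says that $z=\nabla F(x)^*w$. The *coderivative* $D^*F(\bar x)(w)$ of Mordukhovich [2] consists of the limits of vectors $z^\nu\in\widehat D^*F(x^\nu)(w^\nu)$ with $x^\nu\to\bar x$ and $w^\nu\to w$. In terms of the tangent cone and the limiting normal cone to $\operatorname{gph}F$ at $(\bar x,F(\bar x))$,
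$$\operatorname{gph}DF(\bar x)=T_{\operatorname{gph}F},\qquad \operatorname{gph}D^*F(\bar x)=J^{-1}N_{\operatorname{gph}F},\qquad\text{where } J(w,z)=(z,-w).\tag{1.2}$$
These formulas serve as the definitions for set-valued mappings.

Rockafellar and Zagrodny [1, Corollary 2.5] proved that
$$D(\nabla f)(\bar x)(w)\subset D^*(\nabla f)(\bar x)(w)\tag{1.3}$$
for all $w$, provided that $f$ is $C^{1+}$ and $\nabla f$ is directionally differentiable at $\bar x$. They deduced the same inclusion for proto-differentiable subgradient mappings of prox-regular, subdifferentially continuous functions; see also [3, Theorem 13.57]. They also showed that the differentiability assumption cannot simply be deleted. For a certain convex $C^{1+}$ function on $\mathbb R^2$, they found a pair $(w,z)$ in the graph of the derivative but not in that of the coderivative [1, Proposition 3.3].

Their example leaves room for weaker conclusions, and other results make these look plausible. For every $C^{1+}$ function, the left side of (1.3) lies in the convex hull of the right side [3, Theorem 13.52]. For prox-regular, subdifferentially continuous functions, Gfrerer and Outrata [4] showed that limits of tangent subspaces to the subgradient graph are self-adjoint and lie in the graph of the coderivative. One might therefore expect the two sides of (1.3) always to intersect, or to do so for almost all $w$, or at least for enough $w$ to span $\mathbb R^n$.

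To examine these possibilities, define the *agreement cone* of $F$ at $\bar x$ to be the closed cone
$$\{\,w\mid DF(\bar x)(w)\cap D^*F(\bar x)(w)\ne\emptyset\,\}.$$
Cones in this paper need not be convex. Our main result rules out all three expectations.

**Theorem 1.1.** *Let $n\ge2$, and let $Z\subset\mathbb R^n$ be a closed cone containing two distinct rays. There is a strongly convex function $f:\mathbb R^n\to\mathbb R$, with globally lipschitzian gradient and of class $C^\infty$ on $\mathbb R^n\setminus\{0\}$, such that*

(a) *for $w\in Z$, the set $D(\nabla f)(0)(w)$ is a singleton contained in $D^*(\nabla f)(0)(w)$;*

(b) *for $w\notin Z$, one has $D(\nabla f)(0)(w)\cap D^*(\nabla f)(0)(w)=\emptyset$.*

In particular, the agreement cone can be a line. Removing that line as well meets a topological obstruction.

**Theorem 1.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be lipschitzian around $\bar x$ and of class $C^1$ on a punctured neighborhood of $\bar x$. Suppose that $n$ is odd, or that $n=2$ and $F$ is a gradient mapping. Then*
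$$DF(\bar x)(w)\cap D^*F(\bar x)(w)\ne\emptyset\quad\text{for some } w\ne0.$$

For a linear mapping with matrix $A$, the agreement cone is $\ker(A-A^*)$. The odd-dimensional assertion is thus a nonlinear version of the fact that a skew-symmetric matrix of odd order is singular. Nonsingular skew-symmetric matrices show that, for general mappings, it fails in every even dimension.

**Corollary 1.3.** *Let $n=2$, or let $n\ge3$ be odd. Consider the $C^{1+}$ functions $f$ on $\mathbb R^n$ that are $C^2$ away from $0$. A closed cone $Z$ with $Z=-Z$ is the agreement cone of $\nabla f$ at $0$ for some such $f$ if and only if $Z\ne\{0\}$.*

**Proof.** Necessity is Theorem 1.2. A nonzero symmetric cone contains two opposite rays, so sufficiency follows from Theorem 1.1. □

The obstruction disappears in infinite dimensions. In Hilbert space we allow both $z^\nu$ and $w^\nu$ to converge only weakly in the definition of the coderivative. This gives the normal coderivative, which contains the versions defined by stronger convergence.

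**Theorem 1.4.** *There is a strongly convex function $f:\ell^2\to\mathbb R$, with globally lipschitzian gradient and of class $C^\infty$ away from $0$, such that for every $w\ne0$ the sets $D(\nabla f)(0)(w)$ and $D^*(\nabla f)(0)(w)$ are nonempty and disjoint.*

Section 2 contains the basic construction, and Section 3 derives Theorems 1.1 and 1.4 from it. Section 4 proves Theorem 1.2, carries it over to prox-regular functions, and lists the cases that remain open.

## 2. An Oscillating Perturbation

In this section $H$ is a real Hilbert space of dimension at least two, and $e\in H$ is a fixed unit vector. For $x\neq0$ put
$$m(x)=\frac{\langle e,x\rangle}{|x|},\qquad \rho(x)=\sqrt{1-m(x)^2}.$$
At a unit vector $y$ we have $\nabla m(y)=e-m(y)y$, so
$$\langle\nabla m(y),y\rangle=0,\qquad\langle\nabla m(y),e\rangle=\rho(y)^2.\tag{2.1}$$

We want a function $g$ for which $\nabla g(ty)/t$ stays away from all the vectors $\nabla^2g(x)y$. We start from
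$$h(x)=\langle e,x\rangle\,|x|,$$
a multidimensional relative of the function $\frac12x|x|$ in the introduction of [1]. For $h$, the two vectors coincide only when $x$ lies on the ray through $y$. We remove these remaining coincidences by a small perturbation which, like the example in [1], oscillates on a logarithmic scale.

**Lemma 2.1.** *For unit vectors $x$ and $y$, let $d=|x-y|$, $E=\nabla h(y)-\nabla^2h(x)y$ and $Q=\langle E,e\rangle$. Then*
$$Q\ge\tfrac1{64}\,d^2\big(\rho(y)^2+d^2\big).\tag{2.2}$$
*If $\rho(y)>0$ and $d\le\rho(y)$, then also*
$$|\langle E,y\rangle|\le 24\,d\,Q/\rho(y).\tag{2.3}$$

**Proof.** Differentiation gives
$$\nabla h(y)=e+m(y)y,\qquad \nabla^2h(x)y=\langle x,y\rangle e+m(y)x+m(x)\big(y-\langle x,y\rangle x\big).$$
Put $\mu=m(y)-m(x)$. Since $1-\langle x,y\rangle=d^2/2$, we get
$$E=\tfrac12d^2\big(e-m(x)x\big)+\mu(y-x),$$
and hence
$$Q=\tfrac12d^2\rho(x)^2+\mu^2,\qquad \langle E,y\rangle=\mu d^2+\tfrac14m(x)d^4.$$

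We have $\rho(y)^2\le\rho(x)^2+2|\mu|$ and
$$d^2\le\mu^2+2\rho(x)^2+2\rho(y)^2\le4\rho(x)^2+6|\mu|.$$
Therefore
$$d^2\big(\rho(y)^2+d^2\big)\le5d^2\rho(x)^2+8|\mu|d^2\le5d^2\rho(x)^2+32\mu^2+\tfrac12d^4\le32Q+\tfrac12d^4,$$
which implies (2.2).

For (2.3), use $|\mu|\le\sqrt Q$ and $d\le8\sqrt Q/\rho(y)$. These give $|\mu|d^2\le8dQ/\rho(y)$ and $\frac14d^4\le16d^2Q/\rho(y)^2\le16dQ/\rho(y)$. □

The vector $\nabla g(ty)/t$ is the average of $\nabla^2g(sy)y$ over $0<s<t$. We will make the latter vector run back and forth near an arc of a parabola, so that its averages lie strictly on the convex side. The profile that does this is
$$\psi(\theta,m)=\frac{2\sin\theta-\cos\theta}{5}+\frac{m}{100}\,b(\theta),\qquad\text{where } b(\theta)=\frac{\sin2\theta-2\cos2\theta}{5}.$$
Put $a=2\psi+\psi_\theta$, with the subscript denoting a partial derivative.

**Lemma 2.2.** *For $|m|\le1$ and $\theta_1,\theta_2\in\mathbb R$, the numbers*
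$$V=a(\theta_1,m)-(a+a_\theta)(\theta_2,m),\qquad W=b(\theta_1)-(b+b')(\theta_2)$$
*satisfy $W\ge\frac18-3|V|$.*

**Proof.** One computes $b+b'=\sin2\theta$ and
$$a=\sin\theta+\frac m{500}(6\sin2\theta-2\cos2\theta),\qquad a+a_\theta=\sin\theta+\cos\theta+\frac m{50}(\sin2\theta+\cos2\theta).$$
Let $p=\sin\theta_1$ and $q=\sin\theta_2+\cos\theta_2$. Then $|p+q|\le3$ and
$$|V-(p-q)|\le\frac{\sqrt{40}}{500}+\frac{\sqrt2}{50}<0.041.$$
Because $\sin2\theta_2=q^2-1$,
$$W=\frac12+\frac{2\sin2\theta_1+\cos2\theta_1}{10}+p^2-q^2\ \ge\ \frac14-3|p-q|\ \ge\ \frac18-3|V|.\qquad\square$$

Now let $\sigma:H\setminus\{0\}\to[0,1]$ be a $C^\infty$ function that is positively homogeneous of degree zero. Assume that $\sigma\le\rho$, and that the derivatives of $\sigma$ of order at most three are bounded on the unit sphere. Let
$$Z=\{0\}\cup\{x\mid\sigma(x)=0\},$$
a closed cone containing $\mathbb Re$. For $x\notin Z$ define
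$$\lambda(x)=\exp\big(-1/\sigma(x)\big),\qquad\vartheta(x)=\log|x|-\frac1{\sigma(x)},\qquad u(x)=\exp\big(2\vartheta(x)\big)\,\psi\big(\vartheta(x),m(x)\big),$$
and set $u=0$ on $Z$.

To see that $u$ is smooth away from $0$, let $\chi_k(t)=\exp(-(2+ki)/t)$ for $t>0$ and $\chi_k(t)=0$ for $t\le0$. These are $C^\infty$ functions, and $u$ is the real part of a linear combination of
$$|x|^{2+i}\chi_1(\sigma(x))\quad\text{and}\quad m(x)|x|^{2+2i}\chi_2(\sigma(x)).$$
This representation also yields
$$\|\nabla^ju(x)\|\le C|x|^{2-j}\lambda(x)^2\sigma(x)^{-2j}\qquad(x\ne0,\ \ j=0,1,2,3),\tag{2.4}$$
where the right side is read as $0$ on $Z$. In particular, $u$ is $C^1$ on $H$ with $\nabla u(0)=0$, and $\nabla u$ is globally lipschitzian. The same holds for $h$, and hence for
$$g=h+\varepsilon u.\tag{2.5}$$
By the periodicity of $\psi$,
$$g(\Lambda x)=\Lambda^2g(x)\qquad\text{for } \Lambda=\exp(2\pi).\tag{2.6}$$

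**Proposition 2.3.** *For every sufficiently small $\varepsilon>0$ the following holds. For each unit vector $y\notin Z$ there is $\delta(y)>0$ such that, for all unit vectors $x$ and all $s,t>0$, the vector*
$$\Phi=\frac{\nabla g(ty)}t-\nabla^2g(sx)y$$
*satisfies $|\langle\Phi,e\rangle|+|\langle\Phi,y\rangle|\ge\delta(y)$.*

**Proof.** We write $\sigma,\lambda,\rho,m$ for the values of these functions at $y$, and use $d,E,Q$ as in Lemma 2.1. All constants are independent of $x,y,s,t,\varepsilon$.

Let $\xi=\nabla\vartheta(y)$, so that $\langle\xi,y\rangle=1$, and put $M=|\xi|+1$. Choose $K\ge1$ large enough to be a Lipschitz constant for the function $\sigma$ on the unit sphere and to ensure $M\le K\sigma^{-2}$. Let $\kappa=1/(48K)$.

*Case 1: $d\ge\kappa\sigma^3$.* Here $\sigma(y)\le Cd^{1/3}$ and $\sigma(x)\le\sigma(y)+Kd\le Cd^{1/3}$. Since $\exp(-2/r)r^{-4}\le Cr^{12}$ for $0<r\le1$, estimate (2.4) gives
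$$|\nabla u(ty)|/t+\|\nabla^2u(sx)\|\le Cd^4.$$
By (2.2), for small $\varepsilon$,
$$\langle\Phi,e\rangle\ge\big(\tfrac1{64}-C\varepsilon\big)d^4\ge\tfrac1{128}\kappa^4\sigma^{12}.$$

*Case 2: $d<\kappa\sigma^3$.* Decompose $\Phi=E+\varepsilon\Delta+\varepsilon R$, where
$$\Delta=\frac{\nabla u(ty)}t-\nabla^2u(sy)y,\qquad R=\big[\nabla^2u(sy)-\nabla^2u(sx)\big]y.$$
Every point $x'$ on the shorter great-circle arc from $y$ to $x$ satisfies $|\sigma(x')-\sigma|\le\sigma^3/48$. Thus $\sigma(x')\ge\sigma/2$ and $|1/\sigma(x')-1/\sigma|\le1$. Integrating (2.4) with $j=3$ along the arc from $sy$ to $sx$, we obtain
$$|R|\le Cd\lambda^2\sigma^{-6}.\tag{2.7}$$

Along the ray through $y$,
$$\nabla u(ty)=t\lambda^2\Big[a(\theta,m)\,\xi+\tfrac1{100}b(\theta)\nabla m(y)\Big]\qquad\text{with }\theta=\log t-1/\sigma.$$
The derivative of this expression at $t=s$ is $\nabla^2u(sy)y$. Hence
$$\Delta=\lambda^2\big[V\xi+\tfrac1{100}W\nabla m(y)\big],$$
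with $V$ and $W$ as in Lemma 2.2 for $\theta_1=\log t-1/\sigma$ and $\theta_2=\log s-1/\sigma$. That lemma and (2.1) give
$$\langle\Delta,y\rangle=\lambda^2V,\qquad\langle\Delta,e\rangle\ge\lambda^2\big(\rho^2/800-M|V|\big).$$
The terms involving $V$ cancel in the combination
$$\langle\Phi,e\rangle+M|\langle\Phi,y\rangle|\ \ge\ Q-M|\langle E,y\rangle|+\frac{\varepsilon\lambda^2\rho^2}{800}-2\varepsilon M|R|.\tag{2.8}$$

We have $d\le\sigma\le\rho$ and $24Md/\rho\le24K\kappa=\frac12$. Lemma 2.1 therefore yields
$$Q-M|\langle E,y\rangle|\ge Q/2\ge d^2\sigma^2/128.$$
By (2.7), $M|R|\le Cd\lambda^2\sigma^{-8}\le C'd\lambda\sigma^2$. So, for some constant $C_1$, the right side of (2.8) is at least
$$\sigma^2\Big(\frac{d^2}{128}+\frac{\varepsilon\lambda^2}{800}-C_1\varepsilon\lambda d\Big)\ \ge\ \varepsilon\sigma^2\lambda^2\Big(\frac1{800}-32C_1^2\varepsilon\Big)\ \ge\ \frac{\varepsilon\sigma^2\lambda^2}{1600}$$
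when $\varepsilon$ is small.

In both cases the restriction on $\varepsilon$ is independent of $y$, and the positive lower bound is independent of $x,s,t$. □

## 3. Prescribing the Agreement Cone

Proposition 2.3 concerns Hessians at points other than $0$. The coderivative also receives contributions from $0$ itself, and the next lemma takes care of these.

**Lemma 3.1.** *Let $g$ and $Z$ be as in Proposition 2.3. Let $A:H\to H$ be a compact, injective, self-adjoint linear operator, and let $F=\nabla(g\circ A)$. Then*
$$DF(0)(w)=\{F(tw)/t\mid1\le t\le\Lambda\}\quad\text{for all }w,$$
*and this set is disjoint from $D^*F(0)(w)$ whenever $Aw\notin Z$.*

**Proof.** We have $F(x)=A\nabla g(Ax)$, and $F(\Lambda x)=\Lambda F(x)$ by (2.6). Thus $F(tw)/t$ is a continuous periodic function of $\log t$, which proves the formula.

Let $y=Aw\notin Z$. By positive homogeneity we may assume $|y|=1$. Suppose that $z=F(tw)/t$ belongs to $D^*F(0)(w)$. Take $x^\nu\to0$ and $z^\nu\in\widehat D^*F(x^\nu)(w^\nu)$ with $(w^\nu,z^\nu)\to(w,z)$ weakly. After passing to a subsequence, either all $x^\nu$ are nonzero or all are zero.

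In the first case $z^\nu=A\nabla^2g(Ax^\nu)Aw^\nu$. The Hessians are bounded, so we may suppose that $\nabla^2g(Ax^\nu)y$ has a weak limit $\zeta$. By compactness $Aw^\nu\to y$ strongly, and therefore $z=A\zeta$. Since $A$ is injective, $\zeta=\nabla g(ty)/t$. This contradicts Proposition 2.3, whose estimate involves only two fixed linear functionals.

In the second case, apply (1.1) at the points $\Lambda^{-k}x$ and let $k\to\infty$. This gives $\langle z^\nu,x\rangle\le\langle w^\nu,F(x)\rangle$ for every $x$. In the limit,
$$\langle w,F(x)\rangle-\langle z,x\rangle\ge0\quad\text{for all }x.$$
Equality holds at $x=tw\neq0$, so the gradient of the left side vanishes there. Hence $z=A\nabla^2g(ty)y$, and so $\nabla g(ty)/t=\nabla^2g(ty)y$. This again contradicts Proposition 2.3. □

We will use two changes of coordinates. First, adding $\frac r2|x|^2$ to a function translates both $D(\nabla f)(0)(w)$ and $D^*(\nabla f)(0)(w)$ by $rw$, directly from the definitions. If $\nabla f$ is globally lipschitzian, a large $r$ makes the function strongly convex. We can therefore ignore convexity in proving Theorems 1.1 and 1.4.

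Second, let $L$ be a linear automorphism of $\mathbb R^n\times\mathbb R^n$ with $L^*JL=J$. When $L$ is applied to a graph, tangent cones are transformed by $L$ and normal cones by $(L^*)^{-1}$. Since $J^{-1}(L^*)^{-1}=LJ^{-1}$, formula (1.2) shows that *the graphs of the derivative and the coderivative are both transformed by $L$*. This is the calculation behind [1, Lemma 3.1]. It applies to
$$L(x,v)=\big(P^{-1}(x+Bv),\,P^*v\big)\tag{3.1}$$
whenever $B$ is symmetric and $P$ is nonsingular.

**Proof of Theorem 1.1.** Suppose first that $Z$ contains a line $\mathbb Re$ with $|e|=1$. Choose a $C^\infty$ function $\sigma_0$ from the unit sphere to $[0,1]$ that vanishes exactly at the points of $Z$. Then $\sigma(x)=\rho(x)^2\sigma_0(x/|x|)$ meets the requirements of Section 2.

Take $f=g$ as in (2.5). Lemma 3.1 with $A=I$ gives (b). For $0\ne w\in Z$ and $t>0$, estimate (2.4) and the homogeneity of $h$ give
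$$\nabla g(tw)/t=\nabla h(w)=\nabla^2g(tw)w.\tag{3.2}$$
This proves (a), the case $w=0$ being trivial.

If $Z$ contains no line, it contains linearly independent vectors $w_1$ and $w_2$. Fix a unit vector $e$, and let $\ell$ be a Lipschitz constant for $\nabla h$. Choose a symmetric matrix $B$ with
$$\|B\|\le\frac1{2(\ell+1)},\qquad Be\notin\mathbb Re.$$
Then $\Theta=I+B\nabla h$ is a positively homogeneous homeomorphism of $\mathbb R^n$. The vectors $\Theta(\pm e)=\pm e+2Be$ are linearly independent, so there is a nonsingular matrix $P$ with $Pw_1=\Theta(e)$ and $Pw_2=\Theta(-e)$. The closed cone
$$Z'=\Theta^{-1}(PZ)$$
contains $\mathbb Re$. Construct $g$ for $Z'$ as above, with $\varepsilon$ so small that $\nabla g$ has Lipschitz constant at most $\ell+1$.

The mapping $\Psi=I+B\nabla g$ is a bi-lipschitzian homeomorphism of $\mathbb R^n$ and a $C^\infty$ diffeomorphism of $\mathbb R^n\setminus\{0\}$. Define $\tilde g$ by
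$$\tilde g(\Psi(x))=g(x)+\tfrac12\langle B\nabla g(x),\nabla g(x)\rangle.$$
For $x\ne0$, the gradient of the right side is $\nabla\Psi(x)^*\nabla g(x)$. Hence $\nabla\tilde g(\Psi(x))=\nabla g(x)$. This identity also holds at $0$, since $\tilde g(x)=O(|x|^2)$.

The function $f=\tilde g\circ P$ therefore has a globally lipschitzian gradient and is $C^\infty$ away from $0$. Moreover $\operatorname{gph}\nabla f=L(\operatorname{gph}\nabla g)$, with $L$ as in (3.1).

For $\nabla g$ at $0$, the pairs common to the derivative and coderivative graphs are exactly the pairs $(w,\nabla h(w))$ with $w\in Z'$. The agreement cone of $\nabla f$ is consequently $P^{-1}\Theta(Z')=Z$. By (3.2), the ray through each of these pairs lies in $\operatorname{gph}\nabla g$. It follows that $\nabla f(tw)=t\nabla f(w)$ for $w\in Z$ and $t\ge0$. Thus $D(\nabla f)(0)(w)$ is a singleton for $w\in Z$, and both (a) and (b) hold. □

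Since $\nabla h$ is positively homogeneous, $h$ itself satisfies (1.3) for every $w$. The first part of the proof shows that its agreement cone collapses to a line under perturbations whose gradients have arbitrarily small Lipschitz constant.

**Proof of Theorem 1.4.** On $H=\ell^2$, let $A$ be the diagonal operator with entries $1,\frac12,\frac13,\dots$. Let $e$ be the unit vector in the direction of $(1,\frac12,\frac13,\dots)$, which is not in the range of $A$. Apply Section 2 with $\sigma=\rho^2$, so that $Z=\mathbb Re$.

The function $f=g\circ A$ has a globally lipschitzian gradient, and it is $C^\infty$ away from $0$ because $A$ is injective. Every $w\ne0$ satisfies $Aw\notin Z$. By Lemma 3.1, the set $D(\nabla f)(0)(w)$ is nonempty and misses $D^*(\nabla f)(0)(w)$. The latter set is nonempty too, since it contains the weak cluster points of the bounded sequence $\nabla^2f(w/\nu)w$. □

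## 4. The Odd-Dimensional and Planar Cases

Let $S$ be the unit sphere of $\mathbb R^n$. By the degree of a continuous mapping $S\to\mathbb R^n\setminus\{0\}$ we mean the Brouwer degree at $0$ of any continuous extension to the unit ball. The next proof combines a pseudo-gradient flow, as used in critical point theory, with a homotopy of secants in the style of Hopf's proof of the turning tangent theorem.

**Proposition 4.1.** *Let $F$ be lipschitzian around $0$ and $C^1$ on a punctured neighborhood of $0$, with $F(0)=0$. Suppose that its agreement cone at $0$ is $\{0\}$. Then $n$ is even. Moreover, the vector field*
$$v(x)=\nabla F(x)^*x-F(x)$$
*has index $1$ at $0$, and there is $c>0$ such that $|v(x)|\ge2c|x|$ for all small $x\neq0$.*

**Proof.** Let $\ell$ be a Lipschitz constant for $F$ near $0$. There are $c,r>0$ such that
$$|\nabla F(x)^*y-F(y)|\ge2c|y|\qquad\text{when }0<|x|<r\text{ and }0<|y|<r.\tag{4.1}$$
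Otherwise we could find nonzero $x^\nu,y^\nu\to0$ for which $w^\nu=y^\nu/|y^\nu|$ converges to a unit vector $w$, while $F(y^\nu)/|y^\nu|$ and $\nabla F(x^\nu)^*w^\nu$ converge to the same limit. That limit would lie in both $DF(0)(w)$ and $D^*F(0)(w)$. Taking $x=y$ in (4.1) gives the lower bound on $|v|$.

Fix $\tau>2\ell/c$. Replacing $F(x)$ by $F(\delta x)/\delta$ changes neither $\ell$, nor $c$, nor the index of $v$. We may therefore assume that the regularity hypotheses and (4.1) hold on a ball of radius $r>1+\tau$.

For $y\in S$ define
$$\Omega(x,y)=\langle F(x),y\rangle-\langle F(y),x\rangle.$$
For $0<|x|<r$ we have
$$\Omega(y,y)=0,\qquad|\Omega(x,y)|\le2\ell|x|,\qquad|\nabla_x\Omega(x,y)|\ge2c.$$
Since $\nabla_x\Omega$ is continuous, a partition of unity provides a locally lipschitzian field $X(x,y)$ on $\{0<|x|<r\}\times S$ with
$$|X|\le1,\qquad\langle\nabla_x\Omega,X\rangle\ge c.$$

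Let $t\mapsto\gamma_t(y)$ solve $\dot\gamma=X(\gamma,y)$ with $\gamma_0(y)=y$. On its interval of existence,
$$\Omega(\gamma_t(y),y)-\Omega(\gamma_s(y),y)\ge c(t-s)\qquad\text{for }s<t,\tag{4.2}$$
and consequently
$$\max\Big\{1-|t|,\ \frac{c|t|}{2\ell}\Big\}\le|\gamma_t(y)|\le1+|t|.$$
These bounds keep the solution in a compact part of the punctured ball for $|t|\le\tau$. It therefore exists on all of $[-\tau,\tau]$, and it depends continuously on $(t,y)$. Each mapping $\gamma_t:S\to\mathbb R^n\setminus\{0\}$ is homotopic to $\gamma_0$ and so has degree $1$. Also $|\gamma_{\pm\tau}(y)|>1=|\gamma_0(y)|$ for all $y\in S$.

By (4.2), the mappings
$$\gamma_t-\gamma_s,\qquad-\tau\le s<t\le\tau,$$
never vanish on $S$. The set of parameters is connected, so they all have the same degree $k$. We compute $k$ in three ways.

For $(s,t)=(0,\tau)$, the linear homotopy from $\gamma_\tau-\gamma_0$ to $\gamma_\tau$ avoids $0$. Hence $k=1$.

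For $(s,t)=(-\tau,0)$, the linear homotopy from $\gamma_0-\gamma_{-\tau}$ to $-\gamma_{-\tau}$ avoids $0$. Hence $k=(-1)^n$, and $n$ must be even.

Finally, $[\gamma_t(y)-y]/t\to X(y,y)$ uniformly on $S$ as $t\searrow0$, and $\langle X(y,y),v(y)\rangle\ge c$. Thus $v$ has degree $k=1$ on $S$. □

For the plane we need a classical fact; see Alessandrini and Magnanini [5, Lemma 3.1]. *If a $C^1$ function of two variables has an isolated critical point at which its gradient has index $1$, then that point is a strict local minimum or maximum.*

**Proof of Theorem 1.2.** By translation we may take $\bar x=0$ and $F(0)=0$. For odd $n$, the conclusion follows from Proposition 4.1.

Let $n=2$ and $F=\nabla f$, with $f(0)=0$, and suppose that the agreement cone is $\{0\}$. Consider
$$\eta(x)=\langle\nabla f(x),x\rangle-2f(x).$$
This is twice the error of the trapezoidal rule on the segment $[0,x]$, a quantity studied by Gfrerer [6] in connection with strict proto-differentiability. We have $\eta(x)=O(|x|^2)$, and $\nabla\eta(x)=v(x)=O(|x|)$ for $x\ne0$. So $\eta$ is $C^1$ around $0$.

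By Proposition 4.1, the origin is an isolated critical point of $\eta$ with index $1$, and $|\nabla\eta(x)|\ge2c|x|$. Hence $\eta$ has constant sign on a punctured neighborhood of $0$. The rest of the argument uses only this sign and the gradient bound, so we may replace $f$ by $-f$ if necessary and assume $\eta>0$ there.

For small $x\ne0$, minimize $\eta(x')+\frac c2|x'-x|^2$ over the ball $|x'-x|\le|x|/2$. An interior minimizer would satisfy $|\nabla\eta(x')|\le c|x|/2$, whereas $|\nabla\eta(x')|\ge2c|x'|\ge c|x|$. The minimum is therefore attained on the boundary, and comparison with $x'=x$ gives $\eta(x)\ge c|x|^2/8$.

For a unit vector $y$ and small $t>0$ it follows that
$$\frac d{dt}\,\frac{f(ty)}{t^2}=\frac{\eta(ty)}{t^3}\ge\frac c{8t}.$$
Then $f(ty)/t^2\to-\infty$ as $t\searrow0$. This is impossible, because $\nabla f$ is lipschitzian and vanishes at $0$. □

The Moreau envelope technique of [1] extends this result to nonsmooth functions. For the terminology, see [7].

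**Corollary 4.2.** *Let $n$ be odd or $n=2$, and let the lsc function $f:\mathbb R^n\to\overline{\mathbb R}$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Suppose that $\operatorname{gph}\partial f$ is a $C^1$ submanifold in a punctured neighborhood of $(\bar x,\bar v)$. Then the graphs of $D(\partial f)(\bar x\,|\,\bar v)$ and $D^*(\partial f)(\bar x\,|\,\bar v)$ have a nonzero element in common.*

**Proof.** We may take $(\bar x,\bar v)=(0,0)$. After adding the indicator of a small closed ball, we may also assume that $f$ is bounded below. We then use [7, Theorem 4.4 and Proposition 4.6], in the form given in [1, Proposition 3.2]. For small $\alpha>0$, the Moreau envelope of $f$ with parameter $\alpha$ is $C^{1+}$ near $0$. Near the origin, the graph of its gradient $F$ is the image of $\operatorname{gph}\partial f$ under $(x,v)\mapsto(x+\alpha v,v)$.

Thus $\operatorname{gph}F$ is a $C^1$ submanifold near the origin, except possibly at the origin itself. Because $F$ is lipschitzian, this submanifold has dimension $n$ and has no nonzero vertical tangent vectors. So $F$ is $C^1$ on a punctured neighborhood of $0$, and Theorem 1.2 applies. The conclusion transfers back to $\partial f$, since the transformation has the form (3.1). □

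Three cases are not settled here. We do not know whether Theorem 1.2 holds for gradient mappings in even dimensions $n\ge4$; Proposition 4.1 gives a necessary condition for a counterexample. For $n\ge2$, we do not know whether it holds for gradient mappings without smoothness on a punctured neighborhood. Finally, we do not know whether the agreement cone of a gradient mapping can be a single ray.

## References

1. R. T. Rockafellar and D. Zagrodny, "A derivative-coderivative inclusion in second-order nonsmooth analysis," Set-Valued Anal. 5 (1997), 89–105.

2. B. S. Mordukhovich, "Generalized differential calculus for nonsmooth and set-valued mappings," J. Math. Anal. Appl. 183 (1994), 250–288.

3. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

4. H. Gfrerer and J. V. Outrata, "On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives," J. Math. Anal. Appl. 508 (2022), 125895; arXiv:2106.00519.

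5. G. Alessandrini and R. Magnanini, "The index of isolated critical points and solutions of elliptic equations in the plane," Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 19 (1992), 567–589.

6. H. Gfrerer, "On strict proto-differentiability of set-valued mappings," arXiv:2411.01346 (2024).

7. R. A. Poliquin and R. T. Rockafellar, "Prox-regular functions in variational analysis," Trans. Amer. Math. Soc. 348 (1996), 1805–1838.
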